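\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{note}{Note}[section]
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sle}{\preceq^{l}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\Ack}{\operatorname{Ack}}
\newcommand{\cN}{\mathcal N}

\title{How Many Derivatives Does Set Optimization Need?\\ A Trust-Region Method and Lower Bounds\\ for Approximately Minimal Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many evaluations are needed to find an approximately minimal, rather than weakly minimal, point of a set-valued map given by $p$ functions from $\R^n$ to $\R^m$, $m\ge2$. The goal is a point whose value cannot be improved by more than $\varepsilon r$, in the lower set-less order, within a radius $r$ fixed in advance. Suppose that the ordering cone is polyhedral, the functions are bounded below with Lipschitz $q$-th derivatives, and the values have bounded diameter. For small $\varepsilon$, we prove that a bound independent of $n$ exists if and only if $q\ge\min\{m,p-1\}$. Otherwise every randomized algorithm needs exponentially many evaluations in $n$. For $p>m$ and $q\ge m$, the complexity at the best radius is $\Theta(\varepsilon^{-m(q+1)/(q+1-m)})$, attained by a trust-region method with exactly solved subproblems. The same threshold and rate hold for every ordering cone when $p$ is unrestricted. In contrast, vector optimization needs only $O(\varepsilon^{-(q+1)/q})$ evaluations. Without the bound on the diameter, the complexity for the nonnegative orthant is not primitive recursive in $m$, even with one variable and bounded derivatives.
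\end{abstract}

\section{Introduction}

This article concerns the problem
\begin{equation}\label{sop}
\operatorname*{minimize}_{x\in\R^n}\ F(x):=\{f^1(x),\dots,f^p(x)\},\qquad f^i:\R^n\to\R^m. \tag{$\mathcal{SOP}$}
\end{equation}
Values are compared by the lower set-less relation of a cone $K$: we write $B\sle A$ if $A\subseteq B+K$. A point $x$ is \emph{minimal} if $F(x')\sle F(x)$ implies $F(x)\sle F(x')$. It is \emph{weakly minimal} if no $x'$ satisfies $F(x)\subseteq F(x')+\inte K$.

The two notions can be far apart, since one element that cannot be improved makes the whole set weakly minimal. For instance, let $K=\R^2_+$ and $F(x)=\{(0,1),(1,g(x))\}$ with $0\le g<1$. Every point is weakly minimal, but only the minimizers of $g$ are minimal. We ask what it costs to reach minimality, locally and approximately.

\subsection{Related work}

Bouza, Quintana and Tammer \cite{BQT} gave a steepest descent method for \eqref{sop}, and Ghosh, Ghosh, Tammer and Zhao \cite{GGTZ} gave a trust-region method with quadratic models. Both analyses assume that limit points are regular. Raushan et al.\ \cite{RGAV} report convergence without that assumption, and an $O(1/\sqrt k)$ rate, for proximal gradient methods. All these methods aim at a necessary condition for weak minimality. Reductions of set problems to vector problems are studied in \cite{EG,EGQR}.

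For a scalar function with Lipschitz $q$-th derivative, a gradient of norm at most $\varepsilon$ costs $\Theta(\varepsilon^{-(q+1)/q})$ evaluations \cite{BGMST,CDHS}. Higher-order criticality is treated in \cite{CGT}, and Sampaio \cite{Sam} transfers scalar lower bounds to multiobjective problems. Cust\'odio et al.\ \cite{CDGR} bound the cost of direct multisearch by observing that each sufficiently new point adds a definite amount of hypervolume. Our upper bound uses their observation, with a weighted and cone-based hypervolume in the sense of \cite{ZBT,EDKS}. Our lower bounds use the theorem of Carmon et al.\ \cite{CDHS}, the hidden-bump argument of Nemirovski and Yudin \cite{NY}, and the lexicographic sequences known from Dickson's lemma \cite{FFSS}.

\subsection{Motivation}

Section 3 of \cite{GGTZ} argues that \eqref{sop} is more than a vector optimization problem, because the vector subproblem changes along the iterations. That argument concerns one family of methods. It leaves open whether set optimization is harder for \emph{all} methods, and whether quadratic models are adequate for it. We answer both questions for approximate local minimality in the evaluation model. We know of no earlier lower bound of this kind that separates the two problems.

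\subsection{Contributions}

Call $x$ \emph{$(r,\delta)$-minimal} if every $x'$ with $\|x'-x\|\le r$ and $F(x')\sle F(x)$ satisfies $F(x)\sle F(x')+\delta e$, where $e\in\inte K$ is fixed. Let $m\ge2$, $r\le1$ and $\delta=\varepsilon r$ with $\varepsilon$ small. In the first two items, the $f^i$ are bounded below and have Lipschitz $q$-th derivatives, and the sets $F(x)$ have bounded diameter, with all constants normalized to one.

\begin{itemize}
\item \emph{Matching bounds} (Theorems \ref{upper} and \ref{lower}). If $r^{q+1}\le c\delta^m$, a trust-region method finds an $(r,\delta)$-minimal point in $O((r/\delta^m)^{(q+1)/q})$ evaluations, for every cone and independently of $n$ and $p$. Suppose that $K$ is polyhedral and $p>m$, or that $p\ge\delta^{1-m}$. Then this order is optimal among bounds independent of $n$. If instead $r^{q+1}\ge C\delta^m$, then $2^{n-2}-1$ evaluations are necessary.

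\item \emph{The number of derivatives} (Corollary \ref{main}). For polyhedral $K$, a bound independent of $n$ exists for some radius exactly when $q\ge\min\{m,p-1\}$. In particular, let the Hessians be Lipschitz and $p>m$. Two criteria cost $\Theta(\varepsilon^{-6})$ evaluations at the best radius, and three criteria cost exponentially many at every radius. Vector problems cost $O(\varepsilon^{-3/2})$ for each $m$.

\item \emph{Unbounded diameter} (Theorem \ref{ack}). The assumptions of \cite{GGTZ} bound the level set, the gradients and the Hessians, and bound the functions from below. They do not bound the diameter. Under these assumptions, with $K=\R^m_+$, $m\ge3$, $n=1$ and $p=m+1$, the cost can be as large as the $m$-th Ackermann function of $c/\delta$.
\end{itemize}

The main new tool is a \emph{staircase}. This is a smooth motion of $m+1$ points that improves the set by $\delta$ at every step, although on average it descends by only about $\delta^m$ per step. It turns a first-order question about sets into a question of order $m$ about a scalar function.

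We count evaluations only. The lower bounds allow unlimited computation, and our method solves its nonconvex subproblems exactly. Its iterates decrease a merit function and need not decrease in the order $\sle$.

\subsection{Organization}

Section \ref{prelim} fixes the terminology. Section \ref{method} describes the method, and Section \ref{analysis} bounds its cost. Section \ref{worst} constructs the worst-case problems. Section \ref{future} lists the remaining gaps.

\section{Preliminaries and terminologies}\label{prelim}

Throughout, $m\ge2$ and $q\ge1$ are integers, and $K\subset\R^m$ is a closed, convex, pointed and solid cone with dual cone $K^*$. We write $y\preceq y'$ for $y'-y\in K$. Fix $e\in\inte K$ and $\bar w\in\inte K^*$ with $\ip{\bar w}{e}=1$. The space $\R^n$ has the Euclidean norm $\|\cdot\|$, and $\R^m$ has the norm
\[
|y|:=\min\{t\ge0:-te\preceq y\preceq te\}.
\]
Derivatives carry the induced operator norms. For an orthant we take $e=(1,\dots,1)$, which gives the maximum norm. There is $\kappa\ge1$ such that
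\begin{equation}\label{kappa}
|y|\le\kappa\ip{\bar w}{y}\qquad\text{for all }y\in K.
\end{equation}
Unless stated otherwise, constants depend only on $K$, $e$ and $q$.

\begin{definition}
Let $A,B\subset\R^m$ be nonempty and $\delta>0$. We write $B\lhd_\delta A$ if $B\sle A$ and some $y\in B$ satisfies $y+\delta e\notin A+K$. A point $x$ is \emph{$(r,\delta)$-minimal} if no $x'$ with $\|x'-x\|\le r$ satisfies $F(x')\lhd_\delta F(x)$.
\end{definition}

A point is $(r,\delta)$-minimal for all $\delta>0$ exactly when it is minimal in the ball of radius $r$ around it. For $p=1$, the definition is a local form of Tanaka's approximate minimality \cite{Tan}. Its scalar analogue with $\delta=\varepsilon r$ requires $f(x')\ge f(x)-\varepsilon r$ on the ball, which tends to the usual gradient test as $r\to0$.

The relation $\lhd_\delta$ is preserved by a common translation, and by multiplying $A$, $B$ and $\delta$ by the same positive number. Directly from the definition,
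\begin{equation}\label{trans}
B'\sle B\lhd_\delta A\ \text{ and }\ 0<\delta'\le\delta\quad\Longrightarrow\quad B'\lhd_{\delta'}A.
\end{equation}
If $A$ is finite and $t>\delta$, then $A-te\lhd_\delta A$. To see this, consider an element that minimizes $\ip{\bar w}{\cdot}$.

An \emph{evaluation} at $x$ returns the values and all existing derivatives of all the $f^i$ at $x$. Our method uses only the derivatives of order at most $q$. A randomized algorithm \emph{solves} a task in $T$ evaluations if, on every instance, it uses at most $T$ evaluations and succeeds with probability at least $1/2$.

\begin{lemma}[{\cite[Theorem 2]{CDHS}}]\label{cdhs}
Consider the $C^\infty$ functions $g:\R^d\to\R$, in all dimensions $d$, with $1$-Lipschitz $q$-th derivative and $g(0)-\inf g\le1$. If a randomized algorithm evaluates each such $g$ at a point with $\|\nabla g\|\le\epsilon$ within $T$ evaluations, with probability at least $1/2$, then $T\ge c_q\epsilon^{-(q+1)/q}$. Here $c_q>0$ depends only on $q$.
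\end{lemma}

\section{Trust-region method for minimal points}\label{method}

The method measures the progress of the whole set by one number. It needs neither the partition set nor the regularity assumption of \cite{BQT,GGTZ}.

\subsection{Choice of the merit function}

\begin{definition}
Let $\Psi$ be a real function of tuples $(y^1,\dots,y^p)$, and put $\varphi(x):=\Psi(f^1(x),\dots,f^p(x))$. Given $r$ and $\delta$, we call $\Psi$ an \emph{$\eta$-merit function} for $F$ if
\begin{enumerate}[(i)]
\item $\Psi$ is $1$-Lipschitz for the norm $\max_i|y^i|$;
\item $\varphi\ge0$ and $\varphi(0)\le1$;
\item $\|x'-x\|\le r$ and $F(x')\lhd_\delta F(x)$ imply $\varphi(x')\le\varphi(x)-\eta$.
\end{enumerate}
\end{definition}

Let $\mu$ be the measure on $\R^m$ with density $\exp(-\ip{\bar w}{y})$. By \eqref{kappa}, $\mu(K)<\infty$. For a nonempty bounded set $A$, put
\[
\Phi(A):=-\log\frac{\mu(A+\inte K)}{\mu(K)} .
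\]

\begin{lemma}\label{volume}
The function $\Phi$ is monotone for $\sle$, is $1$-Lipschitz for the Hausdorff distance, and satisfies $\Phi(\{y\})=\ip{\bar w}{y}$. There is $c_K\in(0,1]$ such that
\[
B\lhd_\delta A,\quad \operatorname{diam}B\le1,\quad \delta\le1\quad\Longrightarrow\quad\Phi(A)-\Phi(B)\ge c_K\delta^m .
\]
These statements also hold for $m=1$.
\end{lemma}

\begin{proof}
Monotonicity and the identity $\Phi(A+y)=\Phi(A)+\ip{\bar w}{y}$ follow from the definition. If the Hausdorff distance of $A$ and $B$ is less than $t$, then $A-te\sle B$, so $\Phi(A)-t\le\Phi(B)$. This proves the Lipschitz property.

Let $y\in B$ with $y+\delta e\notin A+K$, and write $\mu_A,\mu_B$ for the measures of $A+\inte K$ and $B+\inte K$. The set $(y+\inte K)\cap(y+\delta e-K)$ lies in $B+\inte K$ and misses $A+K$. Its volume is $v\delta^m$, where $v>0$ is the volume of $K\cap(e-K)$. Hence
\[
\mu_B-\mu_A\ge v\delta^m\exp(-\ip{\bar w}{y}-1).
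\]
Since $B\subset y-e+K$, we also have $\mu_B\le\mu(K)\exp(1-\ip{\bar w}{y})$. Therefore
\[
\Phi(A)-\Phi(B)=\log\frac{\mu_B}{\mu_A}\ge1-\frac{\mu_A}{\mu_B}\ge\frac{v\exp(-2)}{\mu(K)}\,\delta^m.\qedhere
\]
\end{proof}

\subsection{Trust-region step, reduction ratio and radius update}

Let $T^i(x,s)$ be the Taylor polynomial of degree $q$ of $f^i$ at $x$, evaluated at the step $s$. The step minimizes $\Psi$ on these polynomials. The reduction ratio compares the actual reduction with a target that depends only on the radius.

\begin{algo}[Trust-region method for $(r,\delta)$-minimal points]\label{alg}\leavevmode
\begin{enumerate}[1:]
\item \emph{Input and initialization.} Take an $\eta$-merit function $\Psi$ with $4r^{q+1}\le\eta\le r$. Put $\lambda:=\eta/r$. Let $J\ge0$ be the largest integer with $(2^Jr)^q\le\lambda/4$. Set $\Omega_0:=2^Jr$, $x_0:=0$ and $k:=0$.
\item \emph{Step calculation.} Let $s_k$ minimize $m_k(s):=\Psi(T^1(x_k,s),\dots,T^p(x_k,s))$ over $\|s\|\le\Omega_k$.
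\item \emph{Reduction ratio.} Compute
\[
\rho_k:=\frac{\varphi(x_k)-\varphi(x_k+s_k)}{\Omega_k(\lambda-2\Omega_k^q)} .
\]
\item \emph{Successful iteration.} If $\rho_k\ge1$, set $x_{k+1}:=x_k+s_k$ and $\Omega_{k+1}:=\Omega_k$.
\item \emph{Unsuccessful iteration.} If $\rho_k<1$ and $\Omega_k=r$, return $x_k$. If $\rho_k<1$ and $\Omega_k>r$, set $x_{k+1}:=x_k$ and $\Omega_{k+1}:=\Omega_k/2$.
\item \emph{Next iteration.} Increase $k$ by one and go to Step 2.
\end{enumerate}
\end{algo}

\subsection{Well-definedness of Algorithm \ref{alg}}

The integer $J$ exists because $r^q\le\lambda/4$. Step 2 minimizes a continuous function on a compact ball. The denominator in Step 3 is at least $\lambda\Omega_k/2>0$. After the evaluation at $x_0$, each iteration uses one evaluation.

\section{Global complexity analysis}\label{analysis}

We use the following assumptions. Other constants reduce to these by translating and rescaling $x$ and $F$.

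\begin{assumption}\label{a1}
For all $i$ and $x$, we have $f^i(x)\in K$ and $f^i(0)\preceq e$.
\end{assumption}
\begin{assumption}\label{a2}
Each $f^i$ has a $1$-Lipschitz derivative of order $q$.
\end{assumption}
\begin{assumption}\label{a3}
For all $i$, $j$ and $x$, we have $|f^i(x)-f^j(x)|\le1$.
\end{assumption}

\begin{proposition}\label{count}
Under Assumption \ref{a2}, Algorithm \ref{alg} returns an $(r,\delta)$-minimal point after at most $16(r/\eta)^{(q+1)/q}+2\log_2(1/r)+2$ evaluations.
\end{proposition}

\begin{proof}
Taylor's theorem and the Lipschitz property of $\Psi$ give $|\varphi(x_k+s)-m_k(s)|\le\Omega_k^{q+1}/2$ for $\|s\|\le\Omega_k$. At an unsuccessful iteration, every such $s$ therefore satisfies
\begin{equation}\label{cert}
\varphi(x_k+s)\ge\varphi(x_k+s_k)-\Omega_k^{q+1}>\varphi(x_k)-\Omega_k(\lambda-\Omega_k^q).
\end{equation}
If $\Omega_k=r$, the right side exceeds $\varphi(x_k)-\eta$, so $x_k$ is $(r,\delta)$-minimal.

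A successful iteration with radius $\Omega_0$ lowers $\varphi$ by at least $\lambda\Omega_0/2$, and $\Omega_0>\frac12(\lambda/4)^{1/q}$. So there are at most $16\lambda^{-(q+1)/q}$ of them.

Suppose that an unsuccessful iteration $k$ is followed by two successful ones. These move the iterate by at most $\Omega_k$ in total, and they lower $\varphi$ by at least $\Omega_k(\lambda-2^{1-q}\Omega_k^q)\ge\Omega_k(\lambda-\Omega_k^q)$. This contradicts \eqref{cert}. Thus each of the $J$ smaller radii has at most one successful iteration. There are $J+1$ unsuccessful iterations, and $J\le\log_2(1/r)$ because $\Omega_0\le1$.
\end{proof}

\begin{theorem}\label{upper}
Let Assumptions \ref{a1}--\ref{a3} hold, and let $0<\delta\le r\le1$ and $4r^{q+1}\le c_K\delta^m$. With $\Psi=\Phi$ and $\eta=c_K\delta^m$, Algorithm \ref{alg} returns an $(r,\delta)$-minimal point in $O((r/\delta^m)^{(q+1)/q})$ evaluations. The constant does not depend on $n$ or $p$.
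\end{theorem}

\begin{proof}
We have $\{0\}\sle F(x)$ and $F(0)\sle\{e\}$. By Lemma \ref{volume}, $\Phi$ is an $\eta$-merit function. Proposition \ref{count} applies, and its logarithm is absorbed because $r/\delta^m\ge1/r$.
\end{proof}

\begin{note}
The same proof covers an arbitrary family $\{f^i\}_{i\in I}$, including a continuum, if an evaluation returns the Taylor polynomials of all its members. These polynomials are uniformly bounded on balls, hence equicontinuous, so Step 2 remains well defined.
\end{note}

For small $p$ there are better merit functions.

\begin{proposition}\label{few}
Let Assumptions \ref{a1}--\ref{a3} hold and $0<\delta\le r\le1$. If $p=1$, then $\Phi$ is a $(\delta/\kappa)$-merit function. If $p\ge2$ and $K$ is polyhedral, there is a $(c\delta^p/r)$-merit function that does not depend on $F$. Here $c\in(0,1]$ may also depend on $p$.
\end{proposition}

\begin{proof}
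The case $p=1$ follows from \eqref{kappa}. Let $p\ge2$. Write $K=\{y:\ip wy\ge0\text{ for all }w\in W\}$, with $W$ finite and $\ip we=1$ on $W$. For a tuple $A=(a^1,\dots,a^p)$ we define three quantities.

Each element of $W^{p-1}$ is a linear map into $\R^{p-1}$. Apply the function $\Phi$ of the cone $\R^{p-1}_+$ to the image of $A$, and let $\Phi_1(A)$ be the average over these maps. Let $\mathcal D(A)$ be the point of $[0,\delta/2]$ nearest to
\[
\min_i\ \max_{w\in W}\ \min_{j\ne i}\ \ip{w}{a^i-a^j}.
\]
Finally, put $\Sigma(A):=\frac1p\sum_i\ip{\bar w}{a^i}$.

Let $A=(f^i(x))_i$ and $B=(b^i)_i=(f^i(x'))_i$, where $\|x'-x\|\le r$ and $B\lhd_\delta A$. We first bound the increase of $\Sigma$. The Taylor polynomials of $f^i-f^j$ are bounded by $2$ on the unit ball. By Markov's inequality for polynomials, $f^i-f^j$ is therefore Lipschitz with constant $G:=2q^2$. An index $i$ that minimizes $\ip{\bar w}{b^i}$ satisfies $\ip{\bar w}{b^i-a^i}\le0$, since $a^i\in B+K$. It follows that $\Sigma(B)-\Sigma(A)\le Gr$.

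Say that $(*)$ holds if there are $y\in B$ and at most $p-1$ elements $w\in W$ such that each $a^i$ satisfies $\ip{w}{a^i-y}>\delta/4$ for one of them. By Lemma \ref{volume}, $\Phi_1(B)\le\Phi_1(A)$ always, and $(*)$ implies $\Phi_1(A)-\Phi_1(B)\ge c_1\delta^{p-1}$ for a constant $c_1>0$. Put
\[
\Psi:=\frac2{c_1}\Phi_1+\mathcal D^{p-1}+\frac{\delta^{p-1}}{4^pGr}\,\Sigma .
\]
From $A$ to $B$, the last term increases by at most $\frac14(\delta/4)^{p-1}$. If $(*)$ holds, then $\Psi$ decreases by at least $\delta^{p-1}$.

Suppose that $(*)$ fails. Take $y\in B$ with $y+\delta e\notin A+K$, and choose $w_i\in W$ with $\ip{w_i}{a^i-y}>\delta$ for each $i$. If $\mathcal D(A)<\delta/2$, then $\ip{w_i}{a^i-a^j}<\delta/2$ for some $i\ne j$. So $w_i$ can replace $w_j$, and $(*)$ holds. Hence $\mathcal D(A)=\delta/2\ge\mathcal D(B)$. Choose a map $\pi$ with $b^{\pi(i)}\preceq a^i$ for all $i$.

\emph{Case} 1: $\pi$ is a permutation. Then $y=b^{\pi(i)}$ for some $i$, and $|a^i-y|>\delta$. By \eqref{kappa}, $\Sigma$ decreases by at least $\delta/(\kappa p)$. So $\Psi$ decreases by at least a constant times $\delta^p/r$.

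\emph{Case} 2: some $j$ is outside the range of $\pi$. If $\mathcal D(B)>\delta/4$, then for each $i\ne j$ some $w\in W$ satisfies $\ip{w}{b^i-b^j}>\delta/4$. This gives $(*)$ for the point $b^j$. Hence $\mathcal D(B)\le\delta/4$, and $\Psi$ decreases by at least $\frac34(\delta/4)^{p-1}$.

Since $\delta\le r$, the decrease is always at least a constant times $\delta^p/r$. The function $\Psi$ is nonnegative on the values of $F$. Its Lipschitz constant and its value at $F(0)$ are bounded by a constant, and we divide $\Psi$ by that constant.
\end{proof}

\section{Worst-case test problems}\label{worst}

Fix $K$, $p$ and $q$. Let $\cN_n(r,\delta)$ be the least $T$ such that some randomized algorithm solves the following task in $T$ evaluations: find an $(r,\delta)$-minimal point of a problem in $n$ variables that satisfies Assumptions \ref{a1}--\ref{a3}. Put
\[
\cN(r,\delta):=\sup_n\cN_n(r,\delta),\qquad \cN^*(\varepsilon):=\inf_{0<r\le1}\cN(r,\varepsilon r).
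\]
In this section $N$ is a large integer and $h:=1/N$.

\begin{definition}
A \emph{staircase} of order $\nu$, mesh $h$ and constant $M\ge1$ is a finite family of $C^\infty$ curves $\gamma^i:\R\to K$ with two properties. First, $|\gamma^i(0)|$, $|\gamma^i-\gamma^j|$ and $|(\gamma^i)^{(q+1)}|$ are bounded by $M$. Second, the sets $\Gamma(\tau):=\{\gamma^i(\tau)\}_i$ satisfy
\begin{equation}\label{stair}
\Gamma(\tau+h)-h^\nu e\ \lhd_{h/M}\ \Gamma(\tau)\qquad\text{for all }\tau\in\R.
\end{equation}
\end{definition}

\subsection{Staircases with few points}

A \emph{flag of length $\nu$} consists of $v_1,\dots,v_\nu\in K$ and $w_1,\dots,w_\nu\in K^*$ such that $\ip{w_l}{v_l}>0$ and $\ip{w_l}{v_j}=0$ for $j<l$. A polyhedral cone has flags of all lengths up to $m$. Indeed, take faces $\{0\}=G_0\subsetneq\dots\subsetneq G_m=K$, choose $v_l\in G_l\setminus G_{l-1}$, and let $w_l$ expose $G_{l-1}$. Every $K$ has a flag of length two: take a nonzero boundary point $v_1$, a supporting functional $w_2$ at $v_1$, $v_2=e$ and $w_1=\bar w$. For the orthant we use the coordinate vectors.

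Let $\nu\ge2$ and $\Lambda\in\{1,2\}$. We define a countdown $b_0,b_1,\dots$ in $\mathbb Z^\nu$, starting from $b_0=(0,N,\dots,N)$. Given $b_k$, let $l$ be the least index in $\{2,\dots,\nu-1\}$ with $b_{k,l}>0$, and let $l=\nu$ if there is none. To obtain $b_{k+1}$, lower entry $l$ by one and set entries $2,\dots,l-1$ to $N\Lambda^{k+1}$. The first entry stays zero, and only the last can become negative. We need two facts.

\begin{enumerate}[(a)]
\item If $j<k$ and $l$ is the largest index at which $b_j$ and $b_k$ differ, then $l\ge2$ and $b_{j,l}\ge b_{k,l}+1$.
\item The set $\{b_0,\dots,b_k\}$ has at most $\nu-1$ minimal elements in the componentwise order. Their last entries are at most $b_{k,\nu}+1$.
\end{enumerate}

Fact (a) says that the sequence decreases lexicographically. For (b), let $j$ and $l$ be as in (a). If $l=2$, then $b_j\ge b_k$. If $l\ge3$, the entries above $l$ are constant between the indices $j$ and $k$. Just before entry $l$ is lowered for the last time in that range, the sequence equals
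\[
(0,\dots,0,\ b_{k,l}+1,\ b_{k,l+1},\dots,b_{k,\nu}),
\]
and this vector lies below $b_j$. So every minimal element is $b_k$ or one of these $\nu-2$ vectors.

\begin{lemma}\label{relay}
Let $K$ have a flag of length $\nu\ge2$. There is $M\ge1$ such that, for $N\ge M$ and $\Lambda\in\{1,2\}$, there are $C^\infty$ curves $\xi^1,\dots,\xi^{\nu+1}:\R\to\R^m$ with the following properties.
\begin{enumerate}[(i)]
\item The differences $\xi^i-\xi^j$ and the derivatives of orders $1,\dots,q+1$ have norm at most $M(1+\Lambda^{\tau/4})$ at time $\tau$. Also $|\xi^i(\tau)|\le M$ for $|\tau|\le1$.
\item For $\tau\le4$ we have $\xi^i(\tau)\succeq\max\{0,-\tau\}e$. For $k\ge1$ and $\tau\in[4k,4k+4]$ we have $\xi^i(\tau)\succeq h\min\{0,b_{k,\nu}\}e$.
\item The sets $\Xi(\tau):=\{\xi^i(\tau)\}_i$ satisfy $\Xi(\tau')\lhd_{h/M}\Xi(\tau)$ whenever $\tau'\ge\tau+h\min\{1,\Lambda^{(7-\tau)/4}\}$.
\end{enumerate}
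For the orthant, $M$ depends only on $q$.
\end{lemma}

\begin{proof}
Scale the flag so that $\sum_lv_l\preceq e$ and $\ip{w_l}{e}=1$. Put $\alpha:=\min_l\ip{w_l}{v_l}$ and $Va:=\sum_la_lv_l$ for $a\in\R^\nu$. Then $V$ maps $\R^\nu_+$ into $K$, and $|Va|\le\|a\|_\infty$. For the orthant, $\alpha=1$.

Fix a $C^\infty$ function $\beta$ with $\beta=0$ on $(-\infty,0]$, $\beta=1$ on $[1,\infty)$ and $\beta'>0$ on $(0,1)$. A \emph{move} from $a$ to $a'$ during $[t_0,t_1]$ is the path $a+\beta(\frac{\tau-t_0}{t_1-t_0})(a'-a)$. Put
\[
u:=(1,0,\dots,0),\qquad P_k:=hb_k,\qquad Q_k:=(\Lambda^k,\dots,\Lambda^k,\ P_{k,\nu}+4h),
\]
and let $R_k:=\{P_j:0\le j\le\max\{k-2,0\}\}$.

\emph{The motion.} We move $\nu+1$ particles in $\R^\nu$. They all rest at $P_0$ until time $4$. At each time $4k$, $k\ge1$, one particle becomes \emph{runner $k$} and makes three moves:
\[
\text{to }Q_k\text{ during }[4k,4k+1],\qquad
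\text{to }P_k+\Lambda^ku\text{ during }[4k+1,4k+2],
\]
and finally to $P_k$ during $[4k+2,4k+8]$.

The runner is chosen as follows. Inductively, at time $4k$ all particles except runner $k-1$ (if $k\ge2$) rest in $R_k$, and they occupy all its minimal elements. Keep one particle, a \emph{guard}, at each minimal element. At least $\nu$ particles rest, so by (b) one of them is not a guard. It becomes runner $k$. Each other resting particle moves down to a guard during $[4k,4k+1]$. The inductive hypothesis holds again at time $4k+4$, since $R_2=R_1$ and, for $k\ge2$, runner $k-1$ then reaches $P_{k-1}$.

By (b), during $[4k,4k+4]$ all particles lie in the box with corners $(0,\dots,0,P_{k,\nu})$ and $Q_k$. For $N\ge4$, its sides are at most $\Lambda^k$. The only upward move is a runner's first one, and during that move it stays above a guard. Hence, if $U(\tau)$ is the set of positions, then $U(\tau)+\R^\nu_+$ grows with $\tau$.

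Put $\chi(\tau):=\int_\tau^\infty(1-\beta(t-8))\,dt$ and
\[
\Xi(\tau):=VU(\tau)+\chi(\tau)e .
\]
Properties (i) and (ii) follow from the box. Moreover, $\Xi(\tau')\sle\Xi(\tau)$ for $\tau'\ge\tau$. By \eqref{trans}, it suffices to prove (iii) for one step that is no longer than the stated one.

\emph{The improvement.} If $\tau\le7$, then $\Xi(\tau+h)\sle\Xi(\tau)-he\lhd_{h/2}\Xi(\tau)$. Otherwise write $\tau=4k+t$ with $k\ge1$ and $t\in[3,7]$, and take the step $h':=h\Lambda^{-k}\le h\Lambda^{(7-\tau)/4}$. Let $\sigma(t):=1-\beta((t-2)/6)$, and choose $c_0\in(0,1]$ with $\sigma'\le-c_0$ on $[3,29/4]$. At time $\tau+h'$, runner $k$ is at
\[
y:=P_k+\Lambda^k\sigma(t+h')u .
\]
We claim that each $a\in U(\tau)$ satisfies $\ip{w_l}{V(a-y)}\ge c_0\alpha h$ for some $l$.

\emph{Case} 1: $a$ is the position of runner $k$. Then $a-y\ge c_0hu$, and $l=1$ works.

\emph{Case} 2: $t\ge5$ and $a$ is the position of runner $k+1$. Then $a\ge P_{k+1}+\Lambda^{k+1}\sigma(3)u$ and $y\le P_k+\Lambda^k\sigma(5)u$. So $a-y\ge2c_0u-h(1,\dots,1)$, and $\ip{w_1}{V(a-y)}\ge2c_0\alpha-h$. This suffices when $h\le c_0\alpha$.

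\emph{Case} 3: any other particle. By construction, $a\ge P_j$ for some $j<k$. Take $l\ge2$ from (a). The entries of $P_j-y$ above $l$ vanish, and $w_l$ annihilates $v_1,\dots,v_{l-1}$. Hence $\ip{w_l}{V(a-y)}\ge\ip{w_l}{V(P_j-y)}\ge\alpha h$.

The claim shows that $Vy+\frac12c_0\alpha he\notin VU(\tau)+K$. Since $\chi$ is nonincreasing, (iii) follows.
\end{proof}

\begin{lemma}\label{flagstair}
If $K$ has a flag of length $\nu\ge2$, then for all large $N$ there is a staircase of order $\nu$ and mesh $1/N$ with $\nu+1$ curves. Its constant does not depend on $N$.
\end{lemma}

\begin{proof}
Take $\Lambda=1$ in Lemma \ref{relay}, and put $\gamma^i(\tau):=\xi^i(\tau)+h^{\nu-1}\tau e$. We have $b_{k,\nu}=N-\lfloor k/(N+1)^{\nu-2}\rfloor\ge-kh^{\nu-2}$, so (ii) gives $\gamma^i(\tau)\in K$. Property (i) gives the bounds, and (iii) gives \eqref{stair}.
\end{proof}

\subsection{Staircases for arbitrary cones}

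A cone need not have a long flag. With more points, we can still reach order $m$ by letting trains of points follow closed curves.

\begin{lemma}\label{train}
For every $K$ and every $N\ge2$, there is a staircase of order $m$ and mesh $1/N$ with $(2N)^{m-1}$ curves. Its constant does not depend on $N$.
\end{lemma}

\begin{proof}
Let $z_1,\dots,z_{m-1}$ be a basis of $\bar w^\perp$. Fix a $C^\infty$ embedding $(X,Y):\R/\mathbb Z\to[0,1]^2$ with $Y=0$ on $[0,1/2]$. For $\omega\in\{0,\frac12\}^{m-1}$, put
\[
o_\omega(\tau):=M_0e+\sum_{j=1}^{m-1}\Bigl[(X(\theta_j)+4\omega_j)z_j+Y(\theta_j)e\Bigr],\qquad\theta_j:=\tau N^{1-j}+\omega_j .
\]
The constant $M_0$ is chosen so that these curves lie in $K$. With $L:=N^{m-1}$, they have period $Lh$. Define
\[
\gamma^{\omega,i}(\tau):=o_\omega(\tau-ih)+ih^me,\qquad\Gamma(\tau):=\{\gamma^{\omega,i}(\tau):\omega\in\{0,\tfrac12\}^{m-1},\ 0\le i<L\}.
\]
These curves and their derivatives are bounded independently of $N$.

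The set $\Gamma(\tau+h)-h^me$ consists of the points $\gamma^{\omega,i}(\tau)$ with $-1\le i<L-1$. Since $\gamma^{\omega,L-1}=\gamma^{\omega,-1}+he$, we obtain $\Gamma(\tau+h)-h^me\sle\Gamma(\tau)$.

Choose $\omega$ so that all the angles $\theta_j$ of $y:=\gamma^{\omega,-1}(\tau)$ lie in $[0,1/2]$ modulo one. Suppose that
\[
y+\delta'e-\gamma^{\omega',i-1}(\tau)\in K,\qquad \delta':=h/M,\quad 1\le i\le L,
\]
and let $\theta_j'$ be the angles of $\gamma^{\omega',i-1}(\tau)$. Applying $\bar w$ to this vector gives
\[
0\le\delta'-ih^m-\sum_jY(\theta_j')\le\delta'.
\]
Thus $ih^m\le\delta'$ and $Y(\theta'_j)\le\delta'$. By \eqref{kappa}, the coordinates $X(\theta_j)-X(\theta_j')+4(\omega_j-\omega_j')$ are $O(\delta')$. For large $M$, this forces $\omega'=\omega$. The embedding has a Lipschitz inverse, so for large $M$ each number $\theta_j-\theta_j'=iN^{-j}$ is at distance less than $h$ from an integer. Induction on $j$ now shows that $N^j$ divides $i$ for all $j\le m-1$. So $i=L$, and $h=ih^m\le h/M$, which is false for $M>1$. This proves \eqref{stair}.
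\end{proof}

\subsection{Lower bounds}

Let $\mathcal G_d$ be the class of $C^\infty$ functions $g:\R^d\to[0,\infty)$ with $g(0)\le1$ and $1$-Lipschitz $q$-th derivative. For $\varrho\in(0,1]$ and $\eta>0$, consider the task of finding $z$ with
\begin{equation}\label{scalar}
g(z')>g(z)-\eta\qquad\text{whenever }\|z'-z\|\le\varrho.
\end{equation}

\begin{lemma}\label{scalarhard}
There is $c>0$, depending only on $q$, with the following properties.
\begin{enumerate}[(i)]
\item If \eqref{scalar} can be solved in $T$ evaluations on $\mathcal G_d$ for every $d$, then
\[
T+3\ge c\Bigl(\frac{\varrho}{\eta+\varrho^{q+1}}\Bigr)^{(q+1)/q}.
\]
\item If $\eta\le c\varrho^{q+1}$, then solving \eqref{scalar} on $\mathcal G_d$ takes at least $2^{d-1}-1$ evaluations.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $z$ satisfy \eqref{scalar}, let $P$ be the Taylor polynomial of degree $q$ of $g$ at $z$, and put $\eta':=\eta+\varrho^{q+1}$. Then $P(s)>P(0)-\eta'$ for $\|s\|\le\varrho$. So $P(s)+\eta'\|s\|^2/\varrho^2$ attains its minimum over this ball at an interior point $s$. There $\|\nabla P(s)\|\le2\eta'/\varrho$, and hence $\|\nabla g(z+s)\|\le3\eta'/\varrho$. Now apply Lemma \ref{cdhs}. One extra evaluation replaces $g$ by $g-g(0)+1\in\mathcal G_d$, and two more are made at $z$ and $z+s$.

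(ii) Fix a radial $C^\infty$ function $\psi$ with $0\le\psi\le1$, $\psi(0)=1$ and support in the ball of radius $1/10$. A maximal $1/4$-separated subset of the ball of radius $1/2$ has at least $2^d$ points. For each such point $u$, put
\[
g_u(\varrho\zeta):=a\varrho^{q+1}\bigl(\sqrt{1+\|\zeta\|^2}-\psi(\zeta-u)\bigr).
\]
Derivatives of a radial function along a line can be computed in a plane. Hence a small $a>0$, depending only on $q$, ensures $g_u\in\mathcal G_d$.

Let $\zeta$ lie outside the support of the bump. If $\|\zeta\|\le1/2$, move it to $u$. Otherwise move it by $1/2$ towards the origin. In both cases it moves by at most $1$, and the bracket decreases by more than $1/10$. So if $\eta\le a\varrho^{q+1}/10$, every solution of \eqref{scalar} lies in the support of the bump.

Run a deterministic algorithm on the function without a bump. Its $T$ evaluations and its output meet at most $T+1$ of the disjoint supports. For every other $u$, it behaves identically on $g_u$ and fails. Averaging over the random choices gives $(T+1)2^{-d}\ge1/2$.
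\end{proof}

\begin{theorem}\label{lower}
There are $c,C,\varepsilon_0>0$ such that the following holds for $0<r\le1$, $0<\delta\le\varepsilon_0r$ and $2\le\nu\le m$. Suppose that $K$ has a flag of length $\nu$ and $p\ge\nu+1$, or that $\nu=m$ and $p\ge\delta^{1-m}$. Then:
\begin{enumerate}[(i)]
\item $\cN(r,\delta)\ge c\,(r/\delta^\nu)^{(q+1)/q}$;
\item if $r^{q+1}\ge C\delta^\nu$, then $\cN_n(r,\delta)\ge2^{n-2}-1$ for all $n\ge2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $M$ be the constant of Lemma \ref{flagstair} or Lemma \ref{train}, and take $N:=\lfloor1/(2M^2\delta)\rfloor$. For small $\varepsilon_0$, the staircase exists, and
\[
2M^2\delta\le h\le4M^2\delta\le r/2 .
\]
It has at most $p$ curves. We repeat one of them to obtain exactly $p$. For $g\in\mathcal G_{n-1}$, define on $\R\times\R^{n-1}$
\[
f^i(t,z):=\frac1{2M}\,\gamma^i\Bigl(\frac{2ht}{r}\Bigr)+\frac12\,g(z)e .
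\]
These functions satisfy Assumptions \ref{a1}--\ref{a3}, and one evaluation of $g$ simulates one evaluation of $F$.

Suppose that $\|z'-z\|\le r/2$ and $g(z')\le g(z)-h^\nu$. With $\tau=2ht/r$, property \eqref{stair} and the bound $h/(2M^2)\ge\delta$ give
\[
F(t+\tfrac r2,z')\ \sle\ \frac{\Gamma(\tau+h)-h^\nu e}{2M}+\frac12g(z)e\ \lhd_\delta\ F(t,z).
\]
The two arguments are at distance at most $r$. Therefore, if $(t,z)$ is $(r,\delta)$-minimal, then $z$ solves \eqref{scalar} with $\varrho=r/2$ and $\eta=h^\nu=O(\delta^\nu)$.

Part (ii) now follows from Lemma \ref{scalarhard}(ii). When its hypothesis holds, $\cN(r,\delta)=\infty$ and (i) is true. Otherwise $\eta+\varrho^{q+1}=O(\delta^\nu)$, and Lemma \ref{scalarhard}(i) gives (i). The additive constant $3$ is absorbed for small $\varepsilon_0$, because $r/\delta^\nu\ge1/\varepsilon_0$.
\end{proof}

\begin{cor}\label{main}
Let $K$ be polyhedral, and let $\varepsilon>0$ be sufficiently small.
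\begin{enumerate}[(i)]
\item If $q<\min\{m,p-1\}$, then $\cN_n(r,\varepsilon r)\ge2^{n-2}-1$ for all $r\in(0,1]$ and $n\ge2$.
\item If $q\ge\min\{m,p-1\}$, then
\[
\cN^*(\varepsilon)=
\begin{cases}
O\bigl(\varepsilon^{-(q+1)/q}\bigr)&\text{if }p=1,\\[2pt]
O\bigl(\varepsilon^{-p(q+1)/(q+2-p)}\bigr)&\text{if }2\le p\le m,\\[2pt]
\Theta\bigl(\varepsilon^{-m(q+1)/(q+1-m)}\bigr)&\text{if }p>m.
\end{cases}
\]
\end{enumerate}
If the class of problems allows every finite $p$, the conclusions for $p>m$ hold for every cone $K$.
\end{cor}

\begin{proof}
Put $\delta=\varepsilon r$. In (i), take $\nu=\min\{m,p-1\}\ge2$. Then $r^{q+1}\ge r^\nu=\varepsilon^{-\nu}\delta^\nu$, and Theorem \ref{lower}(ii) applies.

In the three cases of (ii), Proposition \ref{few} and Lemma \ref{volume} provide $\eta$ of order $\varepsilon r$, $\varepsilon^pr^{p-1}$ and $\varepsilon^mr^m$, respectively. Choose $r$ with $4r^{q+1}=\eta$. Proposition \ref{count} gives $O(r^{-(q+1)})$ evaluations, which is the stated upper bound.

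For the lower bound, use Theorem \ref{lower} with $\nu=m$. If $r^{q+1-m}\ge C\varepsilon^m$, then $\cN(r,\delta)=\infty$. For smaller $r$, the quantity $r/\delta^m=\varepsilon^{-m}r^{1-m}$ is at least a constant times $\varepsilon^{-mq/(q+1-m)}$. The last assertion follows in the same way, taking $p\ge\delta^{1-m}$ for each $r$.
\end{proof}

\begin{note}
With $\delta=\varepsilon r$ and $\nu=m$, condition \eqref{scalar} excludes a decrease of order $\varepsilon^mr^m$ within radius $r/2$. This is a criticality condition of order $m$ with tolerance $\varepsilon^m$. It explains why the exponent for $p>m$ is $m$ times the scalar exponent $(q+1)/(q+1-m)$ of \cite{CGT}.
\end{note}

\subsection{Values of unbounded diameter}

We now drop Assumption \ref{a3}. Put $\Ack_2(j):=2^j$, and let $\Ack_{l+1}(j)$ be the result of applying $\Ack_l$ to the number $1$ a total of $j$ times. Thus $\Ack_3(j)$ is a tower of $j$ twos.

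\begin{theorem}\label{ack}
Let $K=\R^m_+$, $m\ge3$, $n=1$ and $p=m+1$. Consider the $C^\infty$ problems that satisfy Assumption \ref{a1}, have derivatives of orders $1,\dots,q+1$ bounded by $1$, and have a bounded level set $\{x:F(x)\sle F(0)\}$. No uniform bound on the size of that set is imposed. There are $c,\varepsilon_0>0$, depending only on $q$, such that for $0<r\le1$ and $0<\delta\le\varepsilon_0r$:
\begin{enumerate}[(i)]
\item every randomized algorithm needs at least $\Ack_m(\lfloor c/\delta\rfloor)$ evaluations to find an $(r,\delta)$-minimal point;
\item for each fixed $m$, a deterministic algorithm finds one in a number of evaluations bounded by a primitive recursive function of $\lceil1/\delta\rceil$.
\end{enumerate}
In particular, for fixed $r$ and sufficiently small fixed $\delta$, the complexity has no primitive recursive bound in $m$.
\end{theorem}

\begin{proof}
(i) Use Lemma \ref{relay} with $\nu=m$ and $\Lambda=2$. Let $S$ be the index with $b_S=0$. It exists because the lexicographic order on nonnegative integer vectors is well founded.

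\emph{Length of the countdown.} Let $l\ge3$ and $b_{k,l}=d\ge0$, and let $k'\ge k$ be the first index at which entries $2,\dots,l$ all vanish. We claim that $k'+1\ge\Ack_l(d)$. Let $k_0<\dots<k_d=k'$ be the indices in $[k,k']$ at which entries $2,\dots,l-1$ vanish. For $i<d$, entry $l-1$ equals $N2^{k_i+1}$ at index $k_i+1$. Hence $k_{i+1}+1\ge\Ack_{l-1}(k_i+1)$, directly if $l=3$ and by induction on $l$ otherwise. The claim follows, and so $S+1\ge\Ack_m(N)$.

\emph{Change of time.} Let $\vartheta$ be the inverse of $\tau\mapsto\tau+2^{\tau/4}-1$, and put $a:=(\ln2)/4$. Then
\[
\vartheta'=(1+a2^{\vartheta/4})^{-1},\qquad\vartheta''=-a(\vartheta')^2(1-\vartheta').
\]
So each derivative of $\vartheta$ is a polynomial in $\vartheta'\in(0,1)$ without constant term. By the chain rule and Lemma \ref{relay}(i), the derivatives of $\xi^i\circ\vartheta$ of orders $1,\dots,q+1$ are bounded in terms of $q$. The step in Lemma \ref{relay}(iii) corresponds to an increment of at most $h+4ah\le2h$ in the new time. Consequently,
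\begin{equation}\label{newtime}
\Xi(\vartheta(t'))\lhd_{h/M}\Xi(\vartheta(t))\qquad\text{whenever }t'\ge t+2h.
\end{equation}
If $t\le2^S$, then $\vartheta(t)\le4S$, and Lemma \ref{relay}(ii) gives $\Xi(\vartheta(t))\subset K$.

\emph{A hidden peak.} Put $D:=\lfloor S/2\rfloor$. For signs $\varsigma\in\{\pm1\}^D$, define
\[
u_D:=4^D,\qquad u_{j-1}:=u_j+\tfrac12\varsigma_j4^j\quad(1\le j\le D),\qquad I_j:=[u_j-4^j,u_j+4^j].
\]
These intervals are nested. Let $H_0$ take the value $4^D-4^j$ at both ends of $I_j$ and the value $4^D$ at $u_0$. Interpolate linearly, and let $H_0$ fall with unit slope outside $I_D$. Then $H_0(0)=0$, and $H_0$ rises towards $u_0$ from both sides with slopes of modulus between $3/5$ and $3$. Let $H$ be its convolution with a fixed $C^\infty$ probability density supported in $[-1/4,1/4]$, and put
\[
F(x):=\Xi(\vartheta(H(x)))/M_1 .
\]
We have $H\le2^S$ and $|H(0)|\le1$. Moreover, all coordinates of all the $f^i$ tend to $+\infty$ as $|x|\to\infty$, by Lemma \ref{relay}(ii). So $F$ belongs to the class for a suitable $M_1$ depending only on $q$.

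Take $N:=\lfloor1/(MM_1\delta)\rfloor$. For small $\varepsilon_0$, this number is large and $2h\le3r/5$. If $|x-u_0|\ge3/2$, a step of length $r$ towards $u_0$ raises $H$ by at least $3r/5$. By \eqref{newtime}, such an $x$ is not $(r,\delta)$-minimal. The possible peaks $u_0$ are at least $4$ apart, so each output is correct for at most one $\varsigma$.

For each $j$, the possible intervals $I_j$ are at mutual distance at least $2$, and each determines $I_{j+1},\dots,I_D$. The answer at a given $x$ depends only on $H_0$ in the window $[x-\frac12,x+\frac12]$. It is therefore determined by the least $j$ for which $I_j$ meets the window, if there is one, together with $\varsigma_j$ when $j\ge1$. So there are at most $2D+2$ possible answers. A deterministic algorithm with $T$ evaluations thus has at most $(2D+2)^T$ outputs. Averaging over the random choices gives $(2D+2)^T\ge2^{D-1}$. For large $N$,
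\[
T\ge\frac{D-1}{\log_2(2D+2)}\ge\log_2(S+1)\ge\Ack_m(N-1),
\]
where we used $\Ack_m(N)=\Ack_{m-1}(\Ack_m(N-1))\ge2^{\Ack_m(N-1)}$.

(ii) Let $\ell$ be the maximal length of a sequence $z_1,z_2,\dots$ of nonnegative integer vectors in $\R^m$ such that $|z_j|\le2(1+j)/\delta$ and no $i<j$ has $z_i\le z_j$. In fixed dimension, a sequence with no such pair and with $|z_j|$ bounded by a fixed polynomial in $j+t$ has length bounded by a primitive recursive function of $t$ \cite[Theorem 3.2 and Proposition 5.2]{FFSS}. So $\ell$ has such a bound in $\lceil1/\delta\rceil$.

Put $\gamma:=\delta/(2\ell+2)$ and $x_0:=0$. At $x_j$, evaluate $F$ on a $\gamma$-net of $[x_j-r,x_j+r]$. Move to a net point $x_{j+1}$ with $F(x_{j+1})-\gamma e\lhd_\delta F(x_j)$, and stop if there is none. The $f^i$ are $1$-Lipschitz, so by \eqref{trans} the method can stop only at an $(r,\delta)$-minimal point.

Suppose that it makes $\ell+1$ moves. Choose $y_j\in F(x_j)$ with
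\[
y_j+(\delta-\gamma)e\notin F(x_{j-1})+K .
\]
Since $0\le y_j\le(1+j)e$, the vectors $z_j:=\lfloor2y_j/\delta\rfloor$ contain a pair $z_i\le z_j$ with $i<j$. Then $y_i\le y_j+\frac\delta2e$. The moves from $x_i$ to $x_{j-1}$ give $y_i+(j-1-i)\gamma e\in F(x_{j-1})+K$. As $\frac\delta2+(j-1-i)\gamma\le\delta-\gamma$, this contradicts the choice of $y_j$. Hence $O(\ell^2/\delta)$ evaluations suffice.
\end{proof}

\section{Future directions}\label{future}

The following questions remain open.
\begin{enumerate}[(i)]
\item For a nonpolyhedral cone and fixed $p$, our lower bound depends on the length of a flag, while our upper bound depends on $m$. For a Lorentz cone these numbers are $2$ and $m$. We do not know the correct exponent.
\item For a polyhedral cone and $2\le p\le m$, Corollary \ref{main} determines the required smoothness, but we have not shown that its power of $\varepsilon$ is optimal.
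\item We give no bound on the arithmetic cost of Step 2 of Algorithm \ref{alg}. It would be useful to find classes of problems in which an inexpensive approximate step preserves the guarantee.
\end{enumerate}

\end{document}
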